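# The Limits of Adaptive Stepsizes: Exact Rates for AdaGrad, Adam-Type Methods and Arbitrary Stepsize Rules in Unconstrained Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast SGD with self-tuning stepsizes can converge on unconstrained convex problems when the gradient scale, the distance to a minimizer and the number of steps are all unknown. We ask for bounds that are linear in the gradient scale and polynomial in the distance, and prove that no stepsize rule achieves the standard rate $T^{-1/2}$. With the usual quadratic dependence on the distance, and up to logarithmic factors, the worst-case rate is $T^{-1/6}$ for AdaGrad stepsizes. It is $T^{-(3-2\sqrt2)}$ for the best member of a family containing Adam, RMSProp, clipping and momentum under all schedules, and $T^{-1/3}$ for the best of all SGD stepsize rules. In each case we prove matching upper and lower bounds. The upper bounds hold with high probability and extend to unbounded gradients with affine noise.

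## 1 Introduction

Stochastic Gradient Descent (SGD) minimizes a function $f$ by iterating
$$w_{t+1}=w_t-\eta_tg_t,$$
where $g_t$ is a stochastic gradient at $w_t$. If $f$ is convex, $\|g_t\|\le G$, and a minimizer lies within distance $D$ of $w_1$, then stepsizes tuned to $G$, $D$ and $T$ give error $O(GD/\sqrt T)$. Adaptive stepsizes are meant to make this tuning unnecessary. The basic example is AdaSGD, or AdaGrad-Norm:
$$\eta_t=\frac{\eta}{Q_t},\qquad Q_t=\Big(\gamma^2+\sum_{s\le t}\|g_s\|^2\Big)^{1/2}.$$
When its iterates are projected onto a domain of known diameter, this method needs no knowledge of $G$ (McMahan and Streeter, 2010; Duchi et al., 2011).

Attia and Koren (2023) analyzed AdaSGD without projections. Their non-convex bound depends on $1/\gamma$ logarithmically, so the noise level $\sigma_0$ need not be known. Their convex bound carries a factor $(\sigma_0/\gamma)^4$. They show that the *distance* to a minimizer can indeed grow polynomially with $1/\gamma$, but the error in their example is still $\widetilde O(\sigma_0/\sqrt T)$. Two questions remain. Does the error of AdaSGD really suffer when the noise level is underestimated? And if it does, can any other stepsize rule avoid this?

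Say that a method *attains* $(a,p)$ if, knowing none of $G,D,T$, it has error $\widetilde O(GD^aT^{-p})$ for all $G,D\ge1$ and all $T$. The guarantee one hopes for from AdaSGD is $(2,\frac12)$. Table 1 shows what is possible.

| Methods | Best $p$ for $a=2$ | Attained by | Reference |
|---|---|---|---|
| AdaSGD | $1/6$ | any fixed $\eta,\gamma$ | Theorems 1, 2 |
| Magnitude-based (Adam, RMSProp, clipping, …) | $3-2\sqrt2\approx0.172$ | $\eta_t=t^{\sqrt2-2}/M_t$ | Theorem 3 |
| SGD with any stepsizes and any output | $1/3$ | $\eta_t=1/(M_tR_t^2)$ | Theorem 4 |
| Unrestricted | $1/2$ | dual averaging | Orabona and Pál (2018) |

*Table 1. Optimal exponents. Here $M_t=\max_{s\le t}\|g_s\|$ and $R_t=\max\{t^{1/6},\max_{s\le t}\|w_s-w_1\|\}$.*

### 1.1 Our contributions

- **The exact rate of AdaSGD.** For $\eta=D$, in the regime where additive noise dominates, its worst-case error is
$$\widetilde\Theta\left(D\sigma_0\Big[\frac1{\sqrt T}+\min\Big\{\frac{\sigma_0^2}{\gamma^2\sqrt T},\ \frac1{T^{1/6}}\Big\}\Big]\right).\tag{1}$$

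- **The exact rate of Adam-type methods.** Consider methods whose gradient weights depend only on gradient magnitudes and never shrink. None has an exponent above $3-2\sqrt2$, even if $D$ is known. A simple schedule attains this exponent.

- **The exact limit of stepsize adaptation.** For every $a>1$, SGD with an arbitrary stepsize rule can attain $(a,p)$ if and only if
$$p\le\frac{a-1}{2a-1}.$$
This is below $1/2$ for every $a$. The lower bound allows randomized rules that see the entire history and output any point. The upper bound holds for the last iterate of an explicit rule.

These are minimax statements, so the hard problem depends on $T$. The last barrier needs all three quantities to be unknown: knowing any one of $G,D,T$ restores the rate $T^{-1/2}$, up to an arbitrarily small loss in the exponent (Section 5).

### 1.2 Analysis overview

**Excursions.** We start from the rare-event oracle of Attia and Koren (2023, Appendix B). A gradient of size $G$ that appears with probability $1/n$ can conceal a slope of $G/n$ for $n$ steps. Meanwhile, small gradients lead AdaSGD a distance $\sqrt n$ uphill. If the noise then becomes large, the next $T$ steps drift back by only $\sqrt T/n$. Taking $n=T^{1/3}$ leaves an error of $GT^{-1/6}$.

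**Ignoring harmless distance.** Long excursions must be nearly flat, so an analysis through $\|w_t-w^\star\|$ overstates their cost. We track a Moreau envelope of $f$ instead. The correlation between $\eta_t$ and $g_t$ can raise the envelope only in steps where the bias exceeds the envelope's slope.

**Compounding.** A method can recover from an excursion by taking longer steps. If it sees only magnitudes, those steps can be used to lead it on a longer excursion. Repeating this gives a recursion on exponents, which has no fixed point when $p>3-2\sqrt2$.

**General rules.** A method that handles large $D$ must follow a persistent gradient far from $w_1$. Tangential noise then prevents its return, whatever its stepsizes. The best defense is to slow down as the distance from $w_1$ grows.

### 1.3 Additional related work

**Unconstrained online learning.** Orabona and Pál (2018) showed that mirror descent with AdaGrad-type stepsizes can have large *adversarial* regret on unbounded domains. They also bounded the regret of dual averaging, $w_{t+1}=-\sum_{s\le t}g_s/Q_t$ with $\gamma=0$, by $O((1+D^2)G\sqrt T)$. Its average iterate therefore attains $(2,\frac12)$. This update equals $(Q_{t-1}/Q_t)w_t-g_t/Q_t$, which is AdaSGD with weight decay. Our results show that, even for stochastic problems, no choice of stepsizes replaces that decay.

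**The price of adaptivity.** Attia and Koren (2024), Carmon and Hinder (2024) and Khaled and Jin (2024) use rare gradients to rule out the fully tuned bound $(1,\frac12)$ for all algorithms. Our lower bounds concern weaker guarantees that unrestricted algorithms do attain.

**Lower bounds for AdaGrad.** Preobrazhenskaia et al. (2026) find the rate $T^{-1/4}$ for the last iterate on non-smooth problems. Ou and Wang (2026) study last iterates and high-probability guarantees, and Kovalev (2026) treats non-smooth objectives with unbounded gradients. Our hard problems are smooth, have bounded stochastic gradients, and defeat averaging.

**Techniques.** The Moreau envelope was used as a potential for SGD by Davis and Drusvyatskiy (2019). Our shrinking envelope is related to the moving comparators of Zamani and Glineur (2023) and Liu and Zhou (2024). Charging errors to increments of a running maximum follows Cutkosky (2019). DoG (Ivgi et al., 2023) also uses the maximal distance from $w_1$, but in the numerator of the stepsize.

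## 2 Preliminaries

Throughout, $f:\mathbb R^d\to\mathbb R$ is convex and differentiable, $w_1=0$, and $f^\star=f(w^\star)=\min f$ with $\|w^\star\|\le D$. We write $\mathbb E_{t-1}$ for expectation given the history before $g_t$, and assume $\mathbb E_{t-1}g_t=\nabla f(w_t)$. Our upper bounds allow the law of $g_t$ to depend on that history.

**Affine noise.** In this model $\|g_t-\nabla f(w_t)\|^2\le\sigma_0^2+\sigma_1^2\|\nabla f(w_t)\|^2$ almost surely. With $\rho=1+\sigma_1$, it implies
$$\|g_t\|\le B_t:=\sigma_0+\rho\|\nabla f(w_t)\|.\tag{2}$$

**Attainable exponents.** For $D,G\ge1$, a *$(D,G)$-problem* has $\|w^\star\|\le D$, $\|g_t\|\le G$ almost surely, and $G$-Lipschitz $\nabla f$. Smoothness is included to strengthen the lower bounds; our upper bounds for this class do not use it.

A method makes queries without being given $D$, $G$ or $T$, and has an output $\hat w_T$ after each number $T$ of queries. It *attains $(a,p)$* if for every $\delta>0$ there is a constant $C$ such that, on every $(D,G)$-problem and for every $T$,
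$$\Pr\Big(f(\hat w_T)-f^\star\le C\,GD^aT^{-p}\ln^C(3DGT)\Big)\ge1-\delta .$$
Bounds in expectation and bounds with high probability both imply this condition.

**Concentration.** We use one standard inequality.

**Lemma 1.** *Let $X_t\le B$ be adapted and square integrable, where $B>0$. With probability at least $1-\delta$, for all $t$,*
$$\sum_{s\le t}X_s\le\sum_{s\le t}\big(\mathbb E_{s-1}X_s+\mathbb E_{s-1}X_s^2/B\big)+B\ln(1/\delta).$$

It follows from $e^x\le1+x+x^2$ for $x\le1$ and Ville's inequality.

**Moreau envelope.** For $\tau>0$ let
$$\Phi_\tau(w)=\min_u\big\{f(u)-f^\star+\|w-u\|^2/(2\tau)\big\}.$$
If $u$ is the minimizer, then $v:=\nabla\Phi_\tau(w)=(w-u)/\tau=\nabla f(u)$. Using the same $u$ in the definition of $\Phi_{\tau'}(w')$ gives
$$\Phi_{\tau'}(w')\le\Phi_\tau(w)+\frac\tau{\tau'}\Big(\frac{\tau-\tau'}2\|v\|^2+v\cdot(w'-w)\Big)+\frac{\|w'-w\|^2}{2\tau'}.\tag{3}$$
From $f(u)\ge f^\star$, monotonicity of $\nabla f$, and convexity, respectively,
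$$\|v\|^2\le\frac{2\Phi_\tau(w)}\tau,\qquad\nabla f(w)\cdot v\ge\|v\|^2,\qquad f(w)-f^\star\le\Phi_\tau(w)+\tau\nabla f(w)\cdot v.\tag{4}$$

**Additional notation.** The Huber function is $H(x)=x^2/2$ for $|x|\le1$ and $H(x)=|x|-1/2$ otherwise. We write $\chi(x)=\min\{1,\max\{0,x\}\}$.

## 3 Analysis of AdaGrad stepsizes

**Theorem 1.** *Assume (2). Let $\Gamma$ be a number such that AdaSGD satisfies $\gamma^2+\sum_{t\le T}B_t^2\le\Gamma^2$ with probability at least $1-\delta$. Put $\mathcal E=\eta\Gamma/T$ and $\ell=\ln(e\Gamma^2/(\gamma^2\delta))$. With probability at least $1-4\delta$,*
$$\frac1T\sum_{t=1}^Tf(w_t)-f^\star\le O(\ell^2)\left[\Big(\frac{D^2}{\eta^2}+\rho^2\Big)\mathcal E+\min\Big\{\frac{\sigma_0^2}{\gamma^2}\,\mathcal E,\ (\eta\sigma_0)^{2/3}\mathcal E^{1/3}\Big\}\right].$$

**Theorem 2.** *Suppose $n=\lfloor\min\{\sigma_0^2/\gamma^2,T^{1/3}\}\rfloor\ge800\ln(eT)$. There are a convex, $\sigma_0/(4n\eta)$-smooth function on $\mathbb R$, minimized at $w_1$, and an oracle with the following properties. The oracle's law depends only on the query, and its answers and noise are bounded by $\sigma_0$. With probability at least $1/6$, both the last and the average iterate of AdaSGD have error at least $\eta\sigma_0n/(6400\sqrt T)$.*

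On a $(D,G)$-problem, (2) holds with $\sigma_0=G$ and $\rho=1$, and we may take $\Gamma=\gamma+2G\sqrt T$. So the average iterate attains $(2,\frac16)$ for any fixed $\eta,\gamma$. Theorem 2 with $\sigma_0=\gamma T^{1/6}$ excludes every $p>1/6$.

For a $\beta$-smooth objective with affine noise, put $A=\beta D^2/\eta+\sigma_0+\rho^2\eta\beta$. Theorem 1 of Attia and Koren (2023) gives, with probability at least $1-\delta$,
$$\sum_{t\le T}\|\nabla f(w_t)\|^2=\widetilde O\big(A\sigma_0\sqrt T+\gamma A+\rho^2A^2\big).$$
Hence we may take $\Gamma=\widetilde O(\gamma+\sigma_0\sqrt T+\rho^2A)$, and this has two consequences.

- If $\sigma_0=0$, the error is $\widetilde O(1/T)$ with only logarithmic dependence on $1/\gamma$, for every $\sigma_1$.
- If $\eta=D$, $\sigma_1=O(1)$, $\gamma\le\sigma_0\sqrt T$ and $\sigma_0\le\beta D\le\sigma_0\sqrt T$, the two theorems give (1). The term $D\sigma_0/\sqrt T$ is the classical lower bound (Nemirovski and Yudin, 1983).

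### 3.1 Proof of Theorem 1

The following lemma, proved in Section 3.2, bounds the bias of one step. Let $\alpha_t=\mathbb E_{t-1}[\|g_t\|^2/Q_t^2]$ and
$$\psi(x)=20\rho x+\min\{2\sigma_0x/\gamma,\ \sqrt{2\sigma_0x}\}.$$

**Lemma 2.** *If $v$ is determined before $g_t$ and $\nabla f(w_t)\cdot v\ge\|v\|^2$, then $\mathbb E_{t-1}[-v\cdot g_t/Q_t]\le\alpha_t\psi(\|v\|)$.*

*Proof of Theorem 1.* Set $\tau=\eta T/\Gamma$, so that $\eta^2/\tau=\mathcal E$. Define
$$\kappa=\min\Big\{\frac{\sigma_0}\gamma,\Big(\frac{\eta\sigma_0}{\mathcal E}\Big)^{1/3}\Big\},\quad z=400\ell\Big(\frac D\eta+\rho+\kappa\Big),\quad P=\frac{\mathcal Ez^2}2,\quad V=\frac{\mathcal Ez}\eta .$$
Write $\Phi_t=\Phi_\tau(w_t)$. Let $v_t=\nabla\Phi_\tau(w_t)$ if $\Phi_t\le P$, and $v_t=0$ otherwise. By (4), $\|v_t\|\le V$ and Lemma 2 applies to $v_t$.

On the event defining $\Gamma$, the usual telescoping bounds give $\sum_t\|g_t\|^2/Q_t^2\le\ln(\Gamma^2/\gamma^2)$ and $\sum_t\|g_t\|^2/Q_t\le2\Gamma$. We intersect this event with three applications of Lemma 1.

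1. With $X_t=-\|g_t\|^2/Q_t^2$ and $B=2$, we get $\sum_{t\le T}\alpha_t\le4\ell$.
2. With $X_t=-v_t\cdot g_t/Q_t$ and $B=V$, we have $\mathbb E_{t-1}X_t^2\le V^2\alpha_t$. Every partial sum up to $T$ is thus at most $4\ell\psi(V)+5\ell V\le5\ell\psi(V)$.
3. With $X_t=v_t\cdot(\nabla f(w_t)-g_t)\mathbf 1\{B_t\le\Gamma\}$ and $B=2V\Gamma$, we get $\sum_{t\le T}v_t\cdot(\nabla f(w_t)-g_t)\le3V\Gamma\ell$.

We show by induction that $\Phi_t\le P$ for $t\le T+1$. First, $\Phi_1\le D^2/(2\tau)\le P$. If the claim holds up to $t$, then (3) with $\tau'=\tau$ yields
$$\Phi_{t+1}\le\frac{D^2}{2\tau}+5\eta\ell\psi(V)+\frac{\eta^2\ell}{2\tau}.$$
Since $\kappa\le z$, either value of $\kappa$ gives $\eta\psi(V)\le(20\rho+2\kappa)\mathcal Ez$. Therefore
$$\Phi_{t+1}\le\frac{\mathcal E}2\Big(\frac{D^2}{\eta^2}+\ell+200\ell(\rho+\kappa)z\Big)\le P.$$

Now multiply (3) by $Q_t/\eta$ and sum by parts, using $0\le\Phi_t\le P$:
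$$\sum_{t\le T}v_t\cdot g_t\le\sum_{t\le T}\frac{Q_t}\eta(\Phi_t-\Phi_{t+1})+\frac\eta{2\tau}\sum_{t\le T}\frac{\|g_t\|^2}{Q_t}\le\frac\Gamma\eta(P+\mathcal E).$$
By item 3 and the last inequality of (4), the average error is at most $2P+\mathcal E+3\mathcal Ez\ell\le2\mathcal Ez^2$. This is the stated bound. ∎

### 3.2 Proof of Lemma 2

Let $m=\mathbb E_{t-1}[-v\cdot g_t/Q_t]$ and $N=\|\nabla f(w_t)\|$. We have
$$m\le\|v\|\sqrt{\alpha_t}\qquad\text{and}\qquad m\le\frac{\|v\|}{Q_{t-1}}\big(B_t\alpha_t-\|v\|\big).\tag{5}$$
The first bound is Cauchy–Schwarz. For the second, replace $1/Q_t$ by $1/Q_{t-1}$ and use
$$0\le\frac1{Q_{t-1}}-\frac1{Q_t}\le\frac{\|g_t\|^2}{Q_{t-1}Q_t^2}.$$

Suppose $\rho N\le\sigma_0$, so $B_t\le2\sigma_0$. The second bound gives $m\le2\sigma_0\|v\|\alpha_t/\gamma$. It also shows that $m>0$ forces $\|v\|\le2\sigma_0\alpha_t$. In that case the first bound gives $m\le\alpha_t\sqrt{2\sigma_0\|v\|}$.

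Suppose instead $\rho N>\sigma_0$, so $B_t\le2\rho N$. If $N\le Q_{t-1}$, then $m\le2\rho\|v\|\alpha_t$. If $N>Q_{t-1}$, note that $\mathbb E_{t-1}\|g_t\|\ge N$ implies that $\|g_t\|\ge N/2$ with conditional probability at least $1/(4\rho)$. On that event $\|g_t\|^2/Q_t^2\ge1/5$. Thus $\alpha_t\ge1/(20\rho)$, and $m\le\|v\|\le20\rho\|v\|\alpha_t$. ∎

### 3.3 Proof of Theorem 2

Put
$$c=\frac{\sigma_0}{4n},\qquad\mu=\frac{\sigma_0\sqrt n}{160\sqrt T}\le c,\qquad R=\frac{\eta\sqrt n}5,\qquad f(w)=\mu\eta H(w/\eta).$$
Let $0=x_1<\dots<x_{n+1}$ be the iterates when the first $n$ answers equal $-c$. As $\gamma^2\le16nc^2$, we have $x_{n+1}\ge\eta\sqrt{n/17}\ge R$.

At $x_1,\dots,x_n$ the oracle returns $-c$ or $\sigma_0/2$, with mean $f'$. The larger answer has probability at most $4c/\sigma_0=1/n$. At every other point the oracle returns $\pm h$ with mean $f'$.

We choose $h\in[\sigma_0/4,\sigma_0/2]$ so that no sequence of at most $T$ answers $\pm h$ leads from $x_{n+1}$ back to one of $x_1,\dots,x_n$. For each sign pattern, the resulting position is analytic in $h$ and equals $x_{n+1}$ at $h=0$. So this requirement excludes only finitely many values of $h$.

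With probability at least $(1-1/n)^n\ge1/3$, the first $n$ answers equal $-c$. Given this event, the later stepsizes are deterministic and satisfy $\eta_{n+j}\le\eta/(h\sqrt j)$. Their total drift is at most $2\eta\mu\sqrt T/h\le R/4$. The martingale part has variance at most $\eta^2\ln(eT)$. By Kolmogorov's inequality, it stays within $R/4$ with probability at least $1-400\ln(eT)/n\ge1/2$.

On these events $w_t\ge R/2$ for $n<t\le T$, and the average iterate is at least $R/4$. Since $R\ge4\eta$, both errors are at least $\mu R/8=\eta\sigma_0n/(6400\sqrt T)$. ∎

## 4 Analysis of magnitude-based methods

Call a method *magnitude-based* if, on one-dimensional problems,
$$\hat w_T=-\sum_{t\le T}\omega_{T,t}\,g_t,\qquad0\le\omega_{T,t}\le\omega_{T+1,t},$$
where $\omega_{T,t}$ is a function of $|g_1|,\dots,|g_T|$. Its query points are unrestricted.

The class contains AdaGrad, RMSProp, Adam, AMSGrad, heavy-ball and Nesterov momentum, and clipped, normalized and sign SGD. Each may use any learning-rate schedule that does not depend on the horizon, and may output its last or average iterate. Weight decay, projections and restarts are not covered.

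Let $M_t=\max_{s\le t}\|g_s\|$ and $M_0=0$. In the rules below, no step is taken while $M_t=0$.

**Theorem 3.**

*(i) No magnitude-based method attains $(a,p)$ with $p>3-2\sqrt2$. This holds even if the guarantee is required only for $D=1$.*

*(ii) If $\|g_t\|\le G$, then SGD with $\eta_t=t^{\sqrt2-2}/M_t$ satisfies, with probability at least $1-\delta$,*
$$f(w_T)-f^\star=O\left(\frac{GD^2}{T^{\sqrt2-1}}+\frac{G\ln(eT/\delta)}{T^{3-2\sqrt2}}\right).$$

The hard oracle in (i) depends on $t$. For the methods listed above, with positive stepsizes, this dependence can be removed. Append $T$ coordinates on which $f$ does not depend, and place a random sign in the first of them that is zero at the query. The query then records $t$, and the magnitudes seen by the method do not depend on these signs.

### 4.1 Proof of Theorem 3(i)

Suppose such a method exists, and fix $q$ with $3-2\sqrt2<q<\min\{p,1\}$. Call $r\ge0$ *forced* if there are constants $c,C>0$ such that, for infinitely many $n$, some magnitudes $m_1,\dots,m_n\in[1,n^C]$ satisfy
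$$L:=1+\sum_{t\le n}\omega_{n,t}m_t\ge cn^r.$$
The exponent $0$ is forced. We claim that
$$r\text{ forced}\quad\Longrightarrow\quad r<1-q\ \text{ and }\ r'=q\,\frac{1+r}{1-r}\text{ is forced}.\tag{6}$$
Iterating (6) gives a contradiction, because
$$r'-r=\frac{r^2-(1-q)r+q}{1-r}\ge q-\frac{(1-q)^2}4>0 .$$

To prove (6), take such a sequence with $n$ large, and put
$$G=16n\max_tm_t,\qquad\mu=\frac1{16n},\qquad T=\max\{n,\lceil n^{(1-r)/q}\rceil\}.$$
Define $f$ by $f'(w)=\mu G\chi(w+1)$ and $f(-1)=0$. For $t\le n$ the oracle returns $-m_t$ or $G$, and for $t>n$ it returns $\pm G$, always with mean $f'$. This is a $(1,G)$-problem.

For $t\le n$, the answer $G$ has probability at most $m_t/G+\mu\le1/(8n)$. Hence the event $E$ that the first $n$ answers are $-m_1,\dots,-m_n$ has probability at least $7/8$.

An output $\hat w_T\ge L/2-1$ has error at least $\mu GL/8=\Omega(Gn^{r-1})=\Omega(GT^{-q})$. For large $n$ this exceeds the guarantee with $\delta=1/8$. Therefore
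$$\Pr(\hat w_T<L/2-1\mid E)\ge6/7.\tag{7}$$
If $r\ge1-q$, then $T=n$ and $\hat w_T=L-1$ on $E$, contradicting (7). So $r<1-q$.

On $E$ all magnitudes, and hence all weights, are fixed. Let $W=G\sum_{t>n}\omega_{T,t}$. Generate each later answer from a fair sign, flipping a minus to a plus with probability $f'/G\le\mu$. Since weights never decrease,
$$\hat w_T\ge L-1-Z-N,$$
where $Z$ is the symmetric contribution of the fair signs, and the contribution $N\ge0$ of the flips has $\mathbb EN\le\mu W$. The event in (7) requires $Z>0$ or $N>L/2$. Thus $6/7\le1/2+2\mu W/L$, which gives
$$W\ge Ln=\Omega(n^{1+r})=\Omega(T^{r'}).$$
The magnitudes $m_1,\dots,m_n,G,\dots,G$ are polynomially bounded in $T$, so $r'$ is forced. ∎

### 4.2 Proof of Theorem 3(ii)

Let $\hat g_t=g_t/M_t$ and $\ell=\ln(eT/\delta)$. The next lemma is proved in Section 4.3 and is used again in Section 5.

**Lemma 3.** *Let $\|g_t\|\le G$ and $w_{t+1}=w_t-h_t\hat g_t$, where $h_t\ge0$ is determined before $g_t$. Fix $s\le T$, $K\ge1$, and $\lambda_t=ct^{-\nu}$ with $c>0$ and $\nu\in[0,1]$. With probability at least $1-2\delta$, if $\lambda_t\le h_t\le K\lambda_t$ for all $s\le t<T$, then for every $u$,*
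$$f(w_T)\le f(u)+\frac{G\|w_s-u\|^2}{\sum_{t=s}^T\lambda_t}+60K^2\lambda_sG\ell .$$

*Proof of Theorem 3(ii).* Let $r=\sqrt2-1$. Apply the lemma with $h_t=\lambda_t=t^{r-1}$, $K=1$, $u=w^\star$ and $s=\lfloor T^{r/(1+r)}\rfloor$. We have $\|w_s\|\le s^r/r$ and $\sum_{t=s}^T\lambda_t\ge T^r/2$. The error is therefore
$$O\big(G(D^2T^{-r}+s^{2r}T^{-r}+s^{r-1}\ell)\big).$$
The last two terms decay with exponent $r(1-r)/(1+r)=3-2\sqrt2$. ∎

### 4.3 Proof of Lemma 3

Let $b_t=\mathbb E_{t-1}[M_t-M_{t-1}]$. Since $\|g_t-M_{t-1}\hat g_t\|=M_t-M_{t-1}$,
$$\|\nabla f(w_t)-M_{t-1}\mathbb E_{t-1}\hat g_t\|\le b_t.\tag{8}$$
Lemma 1 with $X_t=M_{t-1}-M_t$ and $B=2G$ gives, with probability at least $1-\delta$,
$$\sum_{t\le T}b_t\le2G+4G\ln(1/\delta)\le4G\ell.\tag{9}$$

Set $\tau_t=\frac1{2G}\sum_{j=t}^T\lambda_j$ and $\theta_t=\tau_t/\tau_{t+1}\in[1,3]$. Let $v_t=\nabla\Phi_{\tau_t}(w_t)$, so $\|v_t\|\le G$. By (3),
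$$\Phi_{\tau_{t+1}}(w_{t+1})\le\Phi_{\tau_t}(w_t)+\theta_t\Big(\frac{\lambda_t\|v_t\|^2}{4G}-h_tv_t\cdot\hat g_t\Big)+\frac{h_t^2}{2\tau_{t+1}}.\tag{10}$$

We claim that
$$-v_t\cdot\mathbb E_{t-1}\hat g_t\le3b_t-\frac{\|v_t\|^2}{2G}.$$
If $b_t\le\|v_t\|/2$, then (4) and (8) give $M_{t-1}v_t\cdot\mathbb E_{t-1}\hat g_t\ge\|v_t\|^2/2$, and the claim follows from $M_{t-1}\le G$. Otherwise it follows from $\|v_t\|+\|v_t\|^2/(2G)\le\frac32\|v_t\|\le3b_t$.

Apply Lemma 1 to $X_t=-\theta_th_t(v_t\cdot\hat g_t)\mathbf 1\{h_t\le K\lambda_s\}$, for $s\le t<T$, with $B=12K\lambda_sG$. Here $\mathbb E_{t-1}X_t^2/B\le\theta_th_t\|v_t\|^2/(4G)$. Under (9) and the hypothesis on $h_t$, we obtain
$$\sum_tX_t\le48K\lambda_sG\ell-\sum_t\frac{\theta_th_t\|v_t\|^2}{4G}.$$
As $h_t\ge\lambda_t$, the negative sum cancels the terms $\|v_t\|^2$ in (10).

The last terms of (10) sum to at most
$$K^2\lambda_sG\sum_t(\theta_t-1)\le2K^2\lambda_sG\ln(\tau_s/\tau_T)\le4K^2\lambda_sG\ell,$$
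since $\tau_s/\tau_T\le T^2$. Finally, (4) gives $f(w_T)-f^\star\le\Phi_{\tau_T}(w_T)+G\lambda_T/2$, and by definition $\Phi_{\tau_s}(w_s)\le f(u)-f^\star+\|w_s-u\|^2/(2\tau_s)$. Summing (10) proves the lemma. ∎

## 5 Analysis of arbitrary stepsize rules

An *SGD method* queries the iterates $w_{t+1}=w_t-\eta_tg_t$. The stepsize $\eta_t\ge0$ may be any function of $g_1,\dots,g_t$ and internal randomness. The output $\hat w_T$ may be any function of $g_1,\dots,g_T$ and that randomness.

**Theorem 4.** *Let $a>1$, $k=2a-1$ and $p^\star=\frac{a-1}{2a-1}=\frac{k-1}{2k}$.*

*(i) No SGD method attains $(a,p)$ with $p>p^\star$. The hard problems have dimension depending only on $a$ and $p$, and oracles whose law depends only on the query.*

*(ii) Let*
$$\eta_t=\frac1{M_tR_t^{k-1}},\qquad R_t=\max\Big\{t^{1/(2k)},\ \max_{s\le t}\|w_s\|\Big\}.$$
*If $\|g_t\|\le G$, then with probability at least $1-\delta$,*
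$$f(w_T)-f^\star\le C_k\,G\Big(\frac1{T^{p^\star}}+\frac{D^{k+1}}T\Big)\ln^{k+2}\frac{eT}\delta .$$
*The last iterate of this rule attains $(a,p^\star)$.*

The hard problems satisfy the smoothness and noise assumptions of Attia and Koren (2023) with $\beta\le G$, $\sigma_0\le2G$ and $\sigma_1=0$. So part (i) also excludes a bound $\widetilde O(\mathrm{poly}(D)(\beta+\sigma_0)/\sqrt T)$ in their model.

Any one piece of knowledge removes the barrier. If $G$ is known, the classical choice $\eta_t=1/(G\sqrt t)$ gives $\widetilde O(GD^2/\sqrt T)$. If $T$ is known, Lemma 3 shows that $\eta_t=1/(M_t\sqrt T)$ gives error $G(D^2+60\ell)/\sqrt T$. If $D$ is known, rescale it to $1$ and take $k$ large in (ii).

### 5.1 Proof of Theorem 4(i)

Suppose a method attains $(a,p)$ with $p>p^\star$. Then $kp>a-1$, and we can fix an integer $m\ge2$ with
$$p(2k+6/m)>k-1+3/m.\tag{11}$$
Let $R\to\infty$; constants may depend on $a,p,m$ and the method. Put $R_i=R^{i/m}$ for $0\le i\le m$ (within this proof only), and
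$$\theta=R^{1/m^2},\qquad\epsilon=R^{1-k-3/m},\qquad\sigma=R^{k+1},\qquad T=\lfloor(R/(16\epsilon))^2\rfloor .$$

Write points as $w=(x,y,z,\zeta)\in\mathbb R\times\mathbb R^m\times\mathbb R^2\times\mathbb R^2$. The *decoy field* $\tilde g(w)$ has $y_i$-component $-\chi(R_i+1-y_i)$, has $z_1$-component $-1$, and is zero elsewhere. In the *decoy run* the method always receives $\tilde g$. Along this run
$$z_1=S_t:=\sum_{s<t}\eta_s,\qquad0\le y_i\le S_t.$$

**Step 1: the decoy run travels far.** Fix $S\in\{2R_1,\dots,2R_m\}$ and let $n=\lceil S^k\rceil$. Consider two noiseless separable objectives. Both have $y_i$-derivative $-\chi(\min\{R_i,S\}+1-y_i)$. Their $z_1$-terms are $H(z_1-2S)$ and $H(z_1-4S)$, and they ignore the other coordinates.

Both are $(4S\sqrt{m+1},\sqrt{m+1})$-problems, and no point has error below $S/2$ on both. Since $a-kp<1$, for large $R$ the method has error below $S/2$ at time $n$ on each of them, with probability at least $1-1/(4m)$.

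Their gradients agree with $\tilde g$ whenever all $y_i$ and $z_1$ are at most $S$. So if $S_{n+1}<S$ in the decoy run, the two outputs coincide under the same internal randomness. This event therefore has probability at most $1/(2m)$.

Let $t_i$ be the first time with $S_t\ge2R_i$, and set $t_0=1$. With probability at least $1/2$,
$$t_i\le3(2R_i)^k\qquad(1\le i\le m).\tag{12}$$

**Step 2: the coordinates settle in turn.** Until $S_t$ reaches $R_i$, we have $y_i=S_t$. After that, each step multiplies $(R_i+1-y_i)_+$ by $(1-\eta_t)_+$. Thus, whenever $S_t\ge R_i$,
$$y_i\ge R_i\qquad\text{and}\qquad(R_i+1-y_i)_+\le e^{R_i-S_t}.$$

Let $t_*\le t_m$ be the first time with $S_t\ge R$. Let $J<m$ be the number of indices $i\ge1$ with $t_i<t_*$. For $1\le i\le J$, the coordinate $y_i$ varies by at most $Re^{-R_i}\le1$ over the times $t_i\le t<t_*$. Round its value at time $t_i$ down to a power $Y_i$ of $\theta$. Then $R_i\le Y_i<R$ and
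$$Y_i\le y_i\le2\theta Y_i\qquad(t_i\le t<t_*).\tag{13}$$

The tuple $(J,Y_1,\dots,Y_J)$ has at most $m^{2m}$ possible values. Fix one that occurs together with (12) on an event $E$ of probability at least $m^{-2m}/2$. This event depends only on the internal randomness.

**Step 3: the true objective.** For a hidden sign $\xi\in\{\pm1\}$, let $\phi(w)$ be the vector of convex functions
$$\epsilon,\qquad\phi_0=3\epsilon(1-\xi x),\qquad\phi_i=(4\theta)^i\epsilon\,\frac{y_i}{Y_i}\quad(1\le i\le J),\qquad\phi_\infty=\frac{16\epsilon}RH(\|z\|).$$
Take a smoothed maximum over the probability simplex:
$$F(w)=\max_q\Big\{q\cdot\phi(w)-\frac\epsilon2\|q\|^2\Big\},\qquad f=\sigma F.$$

The function $F$ is convex. The maximizing $q$ is the projection of $\phi/\epsilon$ onto the simplex, and $\nabla F=\sum_jq_j\nabla\phi_j$. In particular, *a piece that lies at least $\epsilon$ below another piece has weight zero.*

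All pieces are $\bar\epsilon$-Lipschitz, where $\bar\epsilon=16(4\theta)^m\epsilon=O(R^{1/m}\epsilon)=o(1)$. Hence $F$ is smooth with constant $O(\bar\epsilon^2/\epsilon+\epsilon/R)=o(1)$.

At $w^\star=(\xi,0,0,0)$ only the constant piece has weight, so $w^\star$ is a minimizer and $F(w^\star)=\epsilon/2$. Every point with $\xi x\le0$ has $F\ge5\epsilon/2$, and thus has error at least $2\sigma\epsilon$ for $f$.

**Step 4: the oracle.** At points with $\zeta=0$ and $z_1<R$, put $\pi=\|\nabla f-\tilde g\|/\sigma\le1$. Return $\tilde g+(\nabla f-\tilde g)/\pi$ with probability $\pi$, and $\tilde g$ otherwise.

At every other point, return
$$\nabla f\pm\sigma(0,0,z^\perp,\zeta^\perp)$$
with a fair sign. Here $u^\perp$ is a fixed unit vector orthogonal to $u\in\mathbb R^2$. The oracle is unbiased, and for large $R$ it defines a $(1,3\sigma)$-problem.

**Step 5: the decoy goes unnoticed.** Consider the decoy run on $E$. For $t<t_*$, let $i$ be the largest index with $t_i\le t$. If $i\ge1$, then (13) shows that $\phi_i$ exceeds each of $\phi_0,\dots,\phi_{i-1}$ by at least $\epsilon$. Those pieces have weight zero, so $\|\nabla F(w_t)\|\le\bar\epsilon/R_i$. The same bound holds for $i=0$. By (12),
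$$\sum_{t<t_*}\pi(w_t)\le\sum_{i=0}^{m-1}\frac{t_{i+1}\bar\epsilon}{R_i}+\frac{t_m\sqrt{m+1}}\sigma=O\big(R^{k-1+2/m}\epsilon+R^{-1}\big)=o(1).$$

Run the method on both values of $\xi$, using the same internal randomness and the same fair signs. Given $E$, with probability $1-o(1)$ both runs follow the decoy run until $t_*$.

**Step 6: there is no return.** At time $t_*$ we have $x=0$ and $\|z\|\ge R$, and the oracle is in its second mode. The first nonzero step makes $\zeta\ne0$, and $\|\zeta\|$ never decreases in this mode. So the oracle stays in the second mode.

The $z$-component of each answer has tangential part of size $\sigma$ and radial part of size at most $16\sigma\epsilon/R\le\sigma/\sqrt T$. For every stepsize, $\|z\|$ is therefore multiplied by at least $(1+1/T)^{-1/2}$. It follows that $\|z\|\ge R/2$, and hence $\phi_\infty\ge4\epsilon$, through time $T$.

By induction, $\phi_0$ keeps weight zero, $x$ stays zero, and the two runs receive identical answers. Their common output has $\xi x\le0$ for at least one sign. Thus, for one of the signs, with probability at least $m^{-2m}/5$ the error is at least
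$$2\sigma\epsilon=2\sigma R^{-(k-1+3/m)}.$$
The assumed guarantee with $\delta=m^{-2m}/10$ is $\widetilde O(\sigma R^{-p(2k+6/m)})$. By (11), this is a contradiction. ∎

### 5.2 Proof of Theorem 4(ii)

The rule has the form of Lemma 3 with $h_t=R_t^{1-k}\le1$. Put $\ell=\ln(eT/\delta)$ and
$$R_*=100\big(D+\ell T^{1/(2k)}\big).$$
The following lemma, proved in Section 5.3, says that a long outward trip must pass through a nearly optimal point.

**Lemma 4.** *Fix $R\ge R_*$. With probability at least $1-2\delta$, if $R_T\ge2R$, then some $s<T$ satisfies $R_s\ge R$ and $f(w_s)-f^\star\le100G\ell R^{1-k}$.*

*Proof of Theorem 4(ii).* Suppose first that $R_T<2R_*$. Apply Lemma 3 with $s=\lceil T/2\rceil$, $u=w^\star$, the constant sequence $\lambda=(2R_*)^{1-k}$, and $K\lambda=(T/2)^{-p^\star}$. We have $\|w_s-w^\star\|\le3R_*$ and $(K\lambda)^2\le2R_*^2/T$. The error is therefore at most $C_kG\ell R_*^{k+1}/T$.

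Otherwise $2R\le R_T<4R$ for some $R=2^jR_*\le T$ with $j\ge0$. Take $s$ from Lemma 4. Apply Lemma 3 with $u=w_s$, $\lambda=(4R)^{1-k}$ and $K=4^{k-1}$. The error is at most
$$C_kG\ell R^{1-k}\le C_kG\ell R_*^{k+1}/T,$$
because $R_*^{2k}\ge T$.

A union bound over all possible $s$ and $R$ costs at most $6T^2\delta$. Rescaling $\delta$ and substituting $R_*$ gives the displayed bound.

It remains to check that $(a,p^\star)$ is attained. If $T\ge D^k$, then
$$D^{k+1}/T\le D(D^k/T)^{p^\star}=D^aT^{-p^\star}.$$
For $T<D^k$, observe that once the norm of an iterate reaches $T^{1/k}$, every step has length at most $T^{1/k-1}$. So $\|w_T\|\le3T^{1/k}$, and the error is at most $4GD\le4GD^aT^{-p^\star}$. ∎

### 5.3 Proof of Lemma 4

Let $t_1$ and $t_2$ be the first times with $\|w_t\|\ge R$ and $\|w_t\|\ge2R$. The event $R_T\ge2R$ means that $t_2\le T$. Put $h=R^{1-k}$, $\epsilon=100G\ell h$ and $x_t=w_t-w^\star$. For $t_1\le t<t_2$ we have $h_t\le h$ and $\|x_t\|\le3R$.

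If $f(w_t)-f^\star>\epsilon$ at such a time, convexity and (8) give
$$M_{t-1}\,x_t\cdot\mathbb E_{t-1}\hat g_t>\epsilon-3Rb_t .$$
Thus either $x_t\cdot\mathbb E_{t-1}\hat g_t>0$ or $b_t>\epsilon/(3R)$. In both cases,
$$-x_t\cdot\mathbb E_{t-1}\hat g_t\le9R^2b_t/\epsilon .$$

Work on (9) and on the event of Lemma 1 for $X_t=-2h_t(x_t\cdot\hat g_t)\mathbf 1\{t_1\le t<t_2\}$ with $B=6hR\sqrt T$. Suppose $t_2\le T$ and every iterate in $[t_1,t_2)$ has error above $\epsilon$. Since $h\sqrt T\le R/(100\ell)$,
$$\|x_{t_2}\|^2-\|x_{t_1}\|^2\le\frac{72hR^2G\ell}\epsilon+6hR\sqrt T\,\ell+h^2T<R^2 .$$
But $\|x_{t_1}\|\le R+1+D\le1.1R$ and $\|x_{t_2}\|\ge2R-D\ge1.9R$, a contradiction. ∎

## A A reduction from affine noise to bounded gradients

**Theorem 5.** *Let $f$ be convex and $\beta$-smooth with affine noise, and let $D\ge1$. The bounds of Theorems 3(ii) and 4(ii) hold, with probability at least $1-2\delta$, with $G=2\sigma_0+\widetilde O(\rho^2\beta D)$.*

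Unlike Theorem 1, these bounds do not improve to $1/T$ when $\sigma_0=0$.

*Proof.* On any problem with $\|g_t\|\le G$, both rules satisfy, with probability at least $1-\delta$,
$$f(w_t)-f^\star\le\Lambda GD\qquad\text{for all }t\le T,\tag{14}$$
where $\Lambda$ is polylogarithmic in $T/\delta$. For Theorem 3, with $r=\sqrt2-1$, use $\|w_t\|\le t^r/r$ when $t^r\le D$, and the stated bound otherwise. For Theorem 4, use $\|w_t\|\le3t^{1/k}$ when $t\le D^k$, and the stated bound otherwise. Then take a union bound over $t$.

Put $G=2\sigma_0+8\rho^2\beta\Lambda D$ and $S=\{w:f(w)-f^\star\le\Lambda GD\}$. Smoothness gives $\|\nabla f\|^2\le2\beta(f-f^\star)$. So on $S$, inequality (2) yields
$$\|g_t\|\le\sigma_0+\rho\sqrt{2\beta\Lambda GD}\le G.$$

The function $\tilde f(w)=\min_u\{f(u)+G\|w-u\|\}$ is convex, differentiable and $G$-Lipschitz. Its values and gradients agree with those of $f$ on $S$. Outside $S$ it exceeds $f^\star+\Lambda GD$, by convexity along rays from $w^\star$.

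Give $\tilde f$ the original oracle on $S$ and exact gradients elsewhere. By (14), the run on $\tilde f$ stays in $S$ with probability at least $1-\delta$. On that event it coincides with the run on $f$, and the bound for $\tilde f$ transfers to $f$. ∎
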